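\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\atmost}{\constraint{AtMostNValue}\xspace}
\newcommand{\atleast}{\constraint{AtLeastNValue}\xspace}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\range}{\mathit{range}}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}

\begin{document}
\title{The Size of Symmetric Decompositions\\ of the \nvalue Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bessiere {\it et al.} decomposed the \nvalue constraint on $n$ variables
and $d$ values in $O(nd^2)$ space without losing bound consistency. They
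suggested that a large cost in space is hard to avoid. We determine this
cost, up to a constant factor, for \emph{symmetric} decompositions: those
that, like theirs, are unchanged when the $n$ variables are permuted, and
are built from constraints of small arity and linear inequalities of any
arity. Size is the number of occurrences of variables, and the introduced
variables may have arbitrarily large domains. The least size is
$\Theta(nd^2)$ for $d\le n$, $\Theta(n^2d)$ for $n\le d\le n^2$, and
$\Theta(n^4)$ for $d\ge n^2$. The original decomposition is thus optimal
in its class for small domains, whilst for large domains the dependence
on $d$ can be removed altogether. The same bounds hold for range
consistency and, when $d\ge n$, for \alldiff.
\end{abstract}

\section{Introduction}

A constraint solver can support a global constraint in two ways. It can
provide a dedicated propagator, or it can replace the constraint by a
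network of primitive constraints. The second option is easier to implement
and to move between solvers, and it does not always lose pruning. For
instance, bound consistency on \alldiff can be achieved with 0/1 variables
and sums \cite{alldiff}. So what is gained by writing a propagator?

Bessiere, Katsirelos, Narodytska, Quimper and Walsh proposed an answer:
space \cite{nvalue}. They gave a decomposition of size $O(nd^2)$ for bound
consistency on \nvalue, where $n$ is the number of variables and $d$ the
number of values. They warned that this size can be prohibitive for large
domains, and took it as evidence that \nvalue is global with respect to
space. As they pointed out, their evidence consists of upper bounds. This
leaves two questions. Is so much space needed? And must the space grow
with the domains?

In this paper, we answer both questions for the kind of decomposition that
they use. Their constraints are posted ``for all $i$'' and their sums run
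``over all $i$'', so no variable $X_i$ is treated differently from another.
We call such decompositions symmetric. We prove that the smallest symmetric
decomposition enforcing bound consistency on \nvalue has the following size.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\ number of values\ \ & \ $d\le n$\ \ & \ $n\le d\le n^2$\ \ & \ $d\ge n^2$\ \ \\
\hline
\ least size & \ $\Theta(nd^2)$\ \ & $\Theta(n^2d)$ & $\Theta(n^4)$\\
\hline
\end{tabular}
\end{center}
The upper bound in the last column comes from a new decomposition, which
uses the variables themselves to locate the intervals of values that
matter. It has the same number of constraints however large the domains are.

The lower bounds are our main contribution. They allow introduced variables
with any domains and any meaning, linear inequalities with any coefficients,
and arbitrary constraints on as many as $\min(n,d)/100$ variables. They
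place no limit on the time spent in propagation. They also separate two
tasks. When $d\ge n^2$, a symmetric decomposition of \alldiff needs size
$\Theta(n^3)$ to detect that the ranges contain no solution, but size
$\Theta(n^4)$ to prune the bounds.

Symmetry is essential to our lower bound proofs. We do not determine the
least size of a decomposition that breaks it.

\section{Background}

The variables $X_1,\ldots,X_n$ take values in $[1,d]$. Throughout,
$m=\min(n,d)$ and $N$ takes values in $[1,m]$. The constraint
$\nvalue([X_1,\ldots,X_n],N)$ holds iff the $X_i$ take exactly $N$ distinct
values \cite{pachet}. Replacing ``exactly'' by ``at most'' or ``at least''
gives \atmost and \atleast. Fixing $N=n$ gives \alldiff.

We write $\min Y$ and $\max Y$ for the bounds of the current domain of $Y$,
and $\range(Y)$ for $[\min Y,\max Y]$. A \emph{support} for a value in a
constraint is a satisfying assignment that uses this value and lies within
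the domains. A \emph{bound support} need only lie within the ranges. A
constraint is \emph{domain consistent} (DC) if every value has a support,
\emph{range consistent} (RC) if every value has a bound support, and
\emph{bound consistent} (BC) if every bound has a bound support. The three
notions coincide on a linear inequality.

A \emph{decomposition} is a set of constraints over the original variables
and some introduced integer variables with finite domains, whose solutions
project onto those of the global constraint. Its \emph{size} is the sum of
the arities of its constraints. Suppose we restrict the domains of the
original variables, and then propagate the constraints of the decomposition
one at a time until they fail or reach a fixed point. The decomposition
\emph{enforces} BC (or RC) if the global constraint is BC (or RC) at every
fixed point reached in this way. It \emph{detects disentailment} if
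propagation fails whenever the ranges contain no solution. Enforcing RC
implies enforcing BC, which implies detecting disentailment.

For comparison, a propagator can enforce BC on \nvalue in polynomial time
with $O(n)$ words of memory. The least and greatest numbers of distinct
values within the ranges can be found by greedy sweeps, and a bound can be
tested by fixing it and sweeping again. See \cite{beldiceanu} for dedicated
filtering algorithms.

\section{Symmetric decompositions}

\begin{definition}\label{def:sym}
A decomposition is \emph{symmetric} if the following hold.
\begin{enumerate}
\item Each constraint is either \emph{small}, that is, an arbitrary relation
on at most $\max(3,m/100)$ variables, or a linear inequality
$\sum_Y c_YY\le\beta$ of any arity with real coefficients.
\item The permutations $\pi$ of $\{1,\ldots,n\}$ act as a group on the
variables, with $\pi X_i=X_{\pi(i)}$ and $\pi N=N$. This action preserves
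the initial domains and the set of constraints.
\end{enumerate}
\end{definition}

For example, the variable $A_{ilu}$ of \cite{alldiff,nvalue} records whether
$X_i\in[l,u]$, and $\pi$ sends it to $A_{\pi(i)lu}$. The counting variables
attached to intervals are left in place. The BC decompositions in both papers
are therefore symmetric. Note that permutations move variables and not
values. A variable whose values are the indices $i$ must first be written
with 0/1 variables.

\begin{theorem}\label{thm:main}
Let $m=\min(n,d)$ exceed a sufficiently large absolute constant. The least
size of a symmetric decomposition that enforces BC on \nvalue is
\[
\Theta\bigl(n\cdot\min(n,d)\cdot\min(n^2,d)\bigr).
\]
The same holds with RC in place of BC. It also holds for \atleast and, when
$d\ge n$, for \alldiff.
\end{theorem}

The lower bounds hold even if DC is enforced on every constraint of the
decomposition. The upper bounds use only sums and constraints of arity at
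most three, with domains inside $[0,d+n]$. Enforcing BC on these constraints
gives BC, and enforcing RC on them gives RC.

We start with the upper bounds. At a fixed point, call a value of $X_i$
\emph{checked} if it has a bound support in every constraint of the
decomposition that involves $X_i$. With BC the two bounds are checked, and
with RC all remaining values are. It is enough to show that checked values,
and the values of $N$, have bound supports in the global constraint. This
also shows that a solution of the decomposition satisfies the global
constraint, because a solution is a fixed point.

As in \cite[Theorem 2]{nvalue}, we may treat \atmost and \atleast separately.
Suppose that $X_i=v$ extends within the ranges to an assignment with at most
$\max N$ values, and to another with at least $\min N$ values. Change the
first into the second, one variable at a time. The number of values changes
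by at most one at each step, so at some step it lies in $\range(N)$. The same
argument supports any value of $N$ that is supported in both constraints.

\section{\atmost constraint}

This half of \nvalue is cheap. We introduce $H_1,\ldots,H_m\in[1,d+1]$ and
the constants $H_0=0$ and $H_{m+1}=d+1$, and post:
\begin{align}
& X_i\le H_{c-1}\ \vee\ X_i\ge H_c && 1\le i\le n,\ 1\le c\le m+1\label{eq:gap}\\
& H_c\le d\ \rightarrow\ N\ge c && 1\le c\le m\label{eq:count}
\end{align}
A solution of \atmost extends to these constraints by taking $H_c$ to be the
$c$th smallest value used, or $d+1$ if there is none.

\begin{theorem}\label{thm:atmost}
Constraints \eqref{eq:gap} and \eqref{eq:count} form a symmetric decomposition
of \atmost of size $O(nm)$. BC (or RC) on them enforces BC (or RC) on \atmost.
\end{theorem}
\myproof
Consider a fixed point. By \eqref{eq:gap}, for all $j$ and $t$,
\begin{align}
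\min X_j>\max H_{t-1}&\ \Longrightarrow\ \max H_t\le\max X_j,\label{eq:left}\\
\max X_j<\min H_t&\ \Longrightarrow\ \min H_{t-1}\ge\min X_j.\label{eq:right}
\end{align}
Let $v$ be a checked value of $X_i$ and let $k=\max N$. Then
$\min H_{k+1}=d+1$. Take the least $c$ with $v\le\max H_c$. Since $v$ is
checked, \eqref{eq:gap} gives $v\ge\min H_c$, and so $1\le c\le k$. Define
$p_t=\max H_t$ for $0\le t<c$, $p_c=v$, and $p_t=\min H_t$ for $c<t\le k+1$.

Suppose that $\range(X_j)$ contains none of $p_1,\ldots,p_k$. As $p_0=0$ and
$p_{k+1}=d+1$, there is a $t$ with $p_{t-1}<\min X_j\le\max X_j<p_t$. This
contradicts \eqref{eq:left} if $t\le c$, and \eqref{eq:right} if $t>c$. Hence
$p_1,\ldots,p_k$ meet every range, and $X_i=v$ has a bound support.

Now let $k=\min N$. Then $\max H_{k+1}=d+1$. With $p_t=\max H_t$ for all
$t\le k+1$, the same use of \eqref{eq:left} shows that $p_1,\ldots,p_k$ meet
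every range. So every value of $N$ has a bound support.
\myqed

\section{\atleast constraint}

A value taken by $k\ge1$ variables accounts for $k-1$ \emph{repeats}. The
\atleast constraint says that there are at most $n-N$ repeats. We use
\emph{counters} with domain $[0,n]$. The counter at position $t$ stands for
the number of repeats among the values up to $t$.

\subsection{Small domains}

Our first decomposition is a trimmed form of the one in \cite{nvalue}. It has
counters $G_0,\ldots,G_d$ and 0/1 variables $A_{iab}$. For all $i$, all $t$,
and all $1\le a\le b\le d$ with $b-a<n$, we post:
\begin{align}
& A_{iab}=1\iff X_i\in[a,b]\label{eq:s1}\\
& \textstyle\sum_{i=1}^n A_{iab}\le(b-a+1)+G_b-G_{a-1}\label{eq:s2}\\
& G_{t-1}\le G_t,\qquad G_t+N\le n\label{eq:s3}
\end{align}
There are $O(dm)$ intervals, so the size is $O(ndm)$.

\subsection{Large domains}

An interval matters only if it contains the range of some variable $X_j$ and
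has length at most $n$. Given $j$, such an interval is identified by its
length and by its left end modulo $n$. For $0\le r<n$, let $a_r(x)$ be the
largest integer $a\le x$ with $a\equiv r\pmod n$. For $0\le L\le n$ we
introduce a counter $G_{jrL}$, whose position $a_r(X_j)+L-1$ moves with $X_j$.
To keep these counters in order, we introduce $T_1,\ldots,T_n\in[1,d+n]$. We
also need 0/1 variables $A_{ijrL}$. For all $i,j,c\in[1,n]$ and all $r$ and
$L$, we post:
\begin{align}
& A_{ijrL}=1\iff a_r(X_j)\le X_i<a_r(X_j)+L\label{eq:l1}\\
& \textstyle\sum_{i=1}^n A_{ijrL}\le L+G_{jrL}-G_{jr0}\label{eq:l2}\\
& G_{jrL}\ge c\iff T_c<a_r(X_j)+L\label{eq:l3}\\
& G_{jrL}+N\le n\label{eq:l4}
\end{align}
The size is $O(n^4)$. A solution of \atleast extends to both decompositions.
We give each counter its intended value, and let $T_c$ be the value at which
the $c$th repeat occurs, or $d+n$ if there is none.

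\begin{myexample}
Let $n=N=3$, $X_1,X_2\in[101,102]$ and $X_3\in[102,10^6]$. By \eqref{eq:l4},
every counter is 0. Take $j=1$, $r=2$ and $L=2$. Although $X_1$ is not fixed,
$a_2(X_1)=101$ for both of its values. So \eqref{eq:l1} sets
$A_{1122}=A_{2122}=1$, and \eqref{eq:l2} sets $A_{3122}=0$. Finally,
\eqref{eq:l1} removes 102 from $X_3$.
\end{myexample}

\begin{theorem}\label{thm:atleast}
Constraints \eqref{eq:s1}--\eqref{eq:s3} and constraints
\eqref{eq:l1}--\eqref{eq:l4} are symmetric decompositions of \atleast.
BC (or RC) on either of them enforces BC (or RC) on \atleast.
\end{theorem}
\myproof
Consider a fixed point. The \emph{excess} of an interval is the number of
ranges it contains, minus its length. By the deficiency form of Hall's
theorem \cite{ore}, the least possible number of repeats within the ranges is
the greatest total excess of a family of disjoint intervals. We need only
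consider intervals of positive excess.

Let $I=[a,b]\subseteq[1,d]$ have length at most $n$ and contain $\range(X_j)$.
Both decompositions have a sum constraint for $I$, with counters $G_I^-$ and
$G_I^+$ at positions $a-1$ and $b$. In the second one we take $r\equiv a$ and
$L=b-a+1$, so that $a_r(X_j)=a$ throughout $\range(X_j)$. In this sum, the
0/1 variable of every range contained in $I$ is fixed to 1.

If two such counters $G$ and $G'$ have positions $t\le t'$, then
$\min G\le\min G'$ and $\max G\le\max G'$. In the first decomposition this
follows from \eqref{eq:s3}. In the second it follows from \eqref{eq:l3}.
Indeed, $\min G=c\ge1$ forces $\max T_c\le t$, and hence $\min G'\ge c$.
Likewise, $\max G'=c-1<n$ forces $\min T_c>t'$, and hence $\max G<c$.

Take disjoint intervals $I_1<\cdots<I_k$ with positive excesses
$e_1,\ldots,e_k$. BC on their sums gives
\begin{equation}\label{eq:chain}
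\min G^+_{I_t}\ge\min G^-_{I_t}+e_t,\qquad
\max G^+_{I_t}\ge\max G^-_{I_t}+e_t .
\end{equation}
Chaining the first inequalities gives
$\sum_t e_t\le\min G^+_{I_k}\le n-\max N$. So every value of $N$ has a bound
support.

Now let $v$ be a checked value of $X_i$, and compute the excesses with
$\range(X_i)$ replaced by $\{v\}$. We must show that $\sum_te_t\le n-\min N$.
The only new case is that some $I_h$ contains $v$ but not $\range(X_i)$. As
$e_h>0$, this interval contains the range of another variable, so it has a sum
constraint. As $v$ is checked, the 0/1 variable of $X_i$ in this sum still has
the value 1 in its domain. The support of that value gives
$e_h\le\max G^+_{I_h}-\min G^-_{I_h}$. The other intervals satisfy
\eqref{eq:chain}, so
\[
\sum_{t<h}e_t\le\min G^-_{I_h},\qquad
\max G^+_{I_h}+\sum_{t>h}e_t\le\max G^+_{I_k}\le n-\min N .
\]
Adding the three inequalities completes the proof.
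\myqed

Theorems \ref{thm:atmost} and \ref{thm:atleast} give all the upper bounds in
Theorem \ref{thm:main}.

\section{Detecting disentailment}

Propagation cannot remove a value from a collection of domains on which every
constraint is DC. To prove a lower bound, we construct such domains with one
variable too many crowded into an interval. A small constraint sees too few
variables to notice. A long inequality can notice, but only if its terms
single out this interval, and it can do that for few intervals.

In this section and the next, we fix a symmetric decomposition of \nvalue,
\atleast or \alldiff of size $s<\binom n4$, and assume that $m$ is large. For
\alldiff, ignore all mention of $N$. We discard introduced variables that
occur in no constraint.

\subsection{Indices}

We use a standard fact about permutation groups
\cite[Theorem 5.2B]{dixon}. If $n>8$ and $1\le k\le n/4$, then for any
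subgroup of the symmetric group on $n$ points with index less than
$\binom nk$, there is a set of fewer than $k$ points such that the subgroup
contains every even permutation fixing each of them.

From now on, \emph{permutation} means even permutation. Whenever we prescribe
the behaviour of one, there are two indices whose images can be exchanged
freely, so parity is never an obstacle.

The orbit of a variable or an inequality $Y$ has fewer than $\binom n4$
members. So there is a set of at most three indices such that every
permutation fixing these indices fixes $Y$. If $I$ and $J$ are two such sets,
so is $I\cap J$, since the alternating groups on their complements generate
the alternating group on the complement of $I\cap J$. We write $\ind(Y)$ for
the smallest such set. For instance, $\ind(X_i)=\{i\}$ and
$\ind(N)=\emptyset$. Note that $\pi Y$ depends only on the restriction of
$\pi$ to $\ind(Y)$, and that $\ind(\pi Y)=\pi(\ind(Y))$.

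If $\sigma$ is a solution of the decomposition, so is
$\sigma\pi:Y\mapsto\sigma(\pi Y)$. We think of $\sigma$ as providing
\emph{slots} $1,\ldots,n$, where slot $x$ holds the value $\sigma(X_x)$. The
solution $\sigma\pi$ puts index $i$ in slot $\pi(i)$.

\subsection{Windows}

A \emph{window} is an interval $W$ of slots. We write $w(x)=1$ if $x\in W$,
and $w(x)=0$ otherwise. A family of windows is \emph{spaced} if, for any two
of them, the intersection, the symmetric difference and the complement of the
union each contain more than 40 slots.

Let $f$ be a real function defined on some of the slots. We say that $f$
\emph{marks} $W$ if we can discard at most 20 slots, including those where $f$
is undefined, so that on the remaining slots
\[
|f(x)-f(y)|<|f(x')-f(y')|\quad\text{whenever }w(x)=w(y)\text{ and }w(x')\ne w(y').
\]
Multiplying $f$ by a non-zero constant does not affect this property.

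\begin{lemma}\label{lem:mark}
(a) A function marks at most one window of a spaced family.

Now let $U$ contain all but at most 8 slots, let $f(x)\ge\alpha_{w(x)}$ for
all $x\in U$, and let $u=\alpha_1-\alpha_0$.

(b) If $\sum_{x\in U}(f(x)-\alpha_{w(x)})<3u$, then $f$ marks $W$.

(c) If $f$ does not mark $W$, then
$\sum_{x\in U}f(x)\ge u+\sum_{x\in U}\alpha_{w(x)}$.
\end{lemma}
\myproof
(a) Suppose that $f$ marks $W$ and $W'$. Among the slots discarded for
neither, choose $x$ in both windows, $y$ in neither, and $z$ in exactly one,
say $W$. Then $W$ gives $|f(z)-f(x)|<|f(z)-f(y)|$, and $W'$ gives the reverse.

(b) The hypothesis implies $u>0$. Discard the slots outside $U$, and the at
most 11 slots with $f(x)-\alpha_{w(x)}\ge u/4$. Values on the same side of $W$
now differ by less than $u/4$, and values on opposite sides by more than $3u/4$.

(c) This is trivial if $u\le0$, and follows from (b) otherwise.
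\myqed

Fix a solution $\sigma$. Let $C$ be an inequality $\sum_Yc_YY\le\beta$, and let
$K=\ind(C)$. The \emph{free indices} of a variable $Y$ of $C$ are those in
$\ind(Y)\setminus K$. The \emph{degree} of $C$ is the greatest number of free
indices of any of its variables. A permutation that fixes the indices in $K$
permutes the variables of $C$ and preserves their coefficients. An inequality
of degree $t$ therefore has at least $\binom{n-3}t$ variables.

Suppose that the degree is at most 2. For distinct $x,y\notin K$, let $f(x)$
be the sum of $c_Y\sigma(Y)$ over the variables whose set of free indices is
$\{x\}$. Let $g(x,y)$ be the same sum for $\{x,y\}$, and put
\[
F(x)=f(x)+\tfrac12\sum_{y\notin K\cup\{x\}}g(x,y).
\]
We define the \emph{profiles} of $C$ as follows. There are none if the degree
is 0. If it is 1, the only profile is $F$. If it is 2, the profiles are $F$
and the functions $g(x,\cdot)$ for $x\notin K$. Comparing with the number of
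variables in each case, we see that the whole decomposition has $O(s/n)$
profiles.

\begin{myexample}
Consider the sum \eqref{eq:l2} for $j=1$, $r=2$ and $L=2$, now with $n$ large.
Here $K=\{1\}$ and the degree is 1. The profile is 1 on those slots $x\ne1$
whose values lie in the interval of length 2 starting at $a_2(\sigma(X_1))$,
and 0 on the others. A sum for a longer interval marks the window of slots
holding that interval.
\end{myexample}

Let $S$ be a set of indices with $|S|=|W|+1$. A permutation $\pi$
\emph{respects} a set $I$ of indices if, for every $i\in I$, we have $i\in S$
iff $\pi(i)\in W$. No permutation respects all the indices. The next lemma
says that an inequality can detect this only through its profiles.

\begin{lemma}\label{lem:crowd}
Let $C$ be an inequality of degree at most 2 with $K=\ind(C)$, let $Y_0$ be one
of its variables, and let $\pi$ respect $K\cup\ind(Y_0)$. Suppose that no
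profile of $\pi C$ marks $W$. Then $C$ has a satisfying assignment in which
$Y_0=\sigma(\pi Y_0)$ and every variable $Y$ takes a value $\sigma(\pi_YY)$,
where $\pi_Y$ agrees with $\pi$ on $K$ and respects $\ind(Y)$.
\end{lemma}
\myproof
Replacing $C$, $Y_0$ and $S$ by their images under $\pi$, we may assume that
$\pi$ is the identity. Put $J=K\cup\ind(Y_0)$, so that $|J|\le5$. Let
$\chi(i)=1$ if $i\in S$, and $\chi(i)=0$ otherwise. Then $\chi=w$ on $J$. For
$e,e'\in\{0,1\}$, let $\alpha_e$ be the least $f(x)$ with $w(x)=e$, and let
$\gamma_{ee'}$ be the least $g(x,y)$ with $w(x)=e$ and $w(y)=e'$.

Variables with $\ind(Y)\subseteq J$ keep their values in $\sigma$. Group the
others by their sets of free indices. For the group $\{i\}$, let $\pi_Y$ fix
the indices in $K$ and send $i$ to a slot attaining $\alpha_{\chi(i)}$. This
group then contributes exactly $\alpha_{\chi(i)}$ to the left hand side of
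$C$. In the same way, we make the group $\{i,j\}$ contribute
$\gamma_{\chi(i)\chi(j)}$. For $i\notin K$, put
\[
V_{\chi(i)}=\alpha_{\chi(i)}+\tfrac12\sum_{j\notin K\cup\{i\}}\gamma_{\chi(i)\chi(j)},
\]
which depends only on $\chi(i)$. As $\sigma$ satisfies $C$, it suffices to show
that the groups contribute no more than they did in $\sigma$. That is,
\begin{equation}\label{eq:compare}
\sum_{i\notin J}V_{\chi(i)}
+\tfrac12\sum_{j\in J\setminus K}\sum_{i\notin J}\gamma_{\chi(j)\chi(i)}
\ \le\
\sum_{x\notin J}F(x)
+\tfrac12\sum_{j\in J\setminus K}\sum_{x\notin J}g(j,x).
\end{equation}

Take $x,i\notin K$ with $w(x)=\chi(i)$. There is exactly one more index of $S$
outside $K\cup\{i\}$ than there are slots of $W$ outside $K\cup\{x\}$. So Lemma
\ref{lem:mark}(c), applied to $g(x,\cdot)$, gives
$\sum_{y\notin K\cup\{x\}}g(x,y)\ge\sum_{j\notin K\cup\{i\}}\gamma_{\chi(i)\chi(j)}$.
Hence $F(x)\ge V_{w(x)}$ for all $x\notin K$.

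Similarly, $|S\setminus J|=|W\setminus J|+1$. Lemma \ref{lem:mark}(c), applied
to $F$ on the slots outside $J$, now compares the first terms on the two sides
of \eqref{eq:compare}. Applied to each $g(j,\cdot)$ on the same slots, it
compares the second terms. If the degree is less than 2, the functions that
are not profiles are zero, and the corresponding steps are trivial.
\myqed

\subsection{A cubic lower bound}

\begin{theorem}\label{thm:check}
A symmetric decomposition that detects disentailment of \nvalue, of \atleast
or (for $d\ge n$) of \alldiff has size $\Omega(nm^2)$, provided $m$ is
sufficiently large.
\end{theorem}
\myproof
Suppose that $s<\varepsilon nm^2$ for a small constant $\varepsilon>0$. Then
every inequality has degree at most 2. Choose a solution $\sigma$ with $N=m$
in which $X_1\le\cdots\le X_n$ use the values $1,\ldots,m$, and no value other
than $\lceil m/2\rceil$ is repeated. Consider the windows $[p,n-q]$, where $p$
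and $q$ are multiples of 50 in $(m/8,m/4]$. They form a spaced family with
$\Theta(m^2)$ members. There are $O(s/n)$ profiles, so by Lemma
\ref{lem:mark}(a) some window $W$ is marked by none of them.

Let $[a,b]$ be the values in the slots of $W$, and choose any $S$ with
$|S|=|W|+1$. Set $N=m$ and restrict $X_i$ to $[a,b]$ for $i\in S$. The
variables can now take at most $(b-a+1)+(n-|W|-1)=m-1$ values, so there is no
solution. Define
\[
D(Y)=\{\sigma(\pi Y)\mid\pi\text{ respects }\ind(Y)\}.
\]
These domains are non-empty and lie within the restricted ones. We show that
every constraint is DC on them.

Take a value $\sigma(\pi Y_0)$ of a variable $Y_0$, where $\pi$ respects
$\ind(Y_0)$. The variables of a small constraint involve at most $3m/100$
indices, and there are more slots than this on each side of $W$. We can thus
change $\pi$ outside $\ind(Y_0)$ so that it respects all these indices. Then
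$\sigma\pi$ provides a support. For an inequality $C$, we change $\pi$ so that
it also respects $\ind(C)$, and Lemma \ref{lem:crowd} provides a support. Hence
propagation does not fail.
\myqed

For \alldiff, this bound is tight for every $d\ge n$. For all
$i,j,L\in[1,n]$, introduce $P_{ijL}\in[1,d+1]$ and post:
\begin{equation}\label{eq:shift}
P_{ijL}=\begin{cases}X_j+1&\text{if }X_j\le X_i<X_j+L\\ X_j&\text{otherwise,}\end{cases}
\qquad\quad \sum_{i=1}^nP_{ijL}\le nX_j+L .
\end{equation}

\begin{theorem}\label{thm:checkupper}
Constraints \eqref{eq:shift} form a symmetric decomposition of \alldiff of
size $O(n^3)$. BC on them detects disentailment.
\end{theorem}
\myproof
The constraints say that at most $L$ variables lie in $[X_j,X_j+L-1]$. Taken
together, they are equivalent to \alldiff. Suppose that the ranges at a fixed
point contain no solution. By Hall's theorem, some interval $[a,a+L-1]$
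contains more than $L$ ranges. Shrinking it if necessary, we may assume that
$a=\min X_j$ for some $j$. Then $\min P_{ijL}\ge a$ for all $i$. If
$\range(X_i)$ lies in the interval, then $\min P_{ijL}\ge a+1$, since both
$X_j=a$ and $X_j>a$ give $P_{ijL}>a$. So $\sum_i\min P_{ijL}>na+L$, and
$X_j=a$ has no support in the sum. This is a contradiction.
\myqed

\section{Enforcing bound consistency}

Theorem \ref{thm:check} gives the lower bound in Theorem \ref{thm:main} when
$d<2n$. By Theorem \ref{thm:checkupper}, any larger bound for \alldiff must
come from pruning. The new difficulty is that a single inequality might serve
many translates of an interval. We show that it can prune for several of them
only if it is expensive, or has many symmetric copies.

\begin{theorem}\label{thm:prune}
Let $d\ge2n$ with $n$ sufficiently large. A symmetric decomposition that
enforces BC on \nvalue, \atleast or \alldiff has size
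$\Omega(\min(n^2d,n^4))$.
\end{theorem}
\myproof
Suppose that $s<\varepsilon\min(n^2d,n^4)$ for a small constant
$\varepsilon>0$. An inequality $C$ with $\ind(C)\ne\emptyset$ has at least $n$
images under permutations, so its degree is at most 2.

We need two more notions. Take a variable $Y$ and an index $i\in\ind(Y)$, and
let $I=\ind(Y)\setminus\{i\}$. The orbit of $Y$ under the permutations that fix
the indices in $I$ is called a \emph{line}. For each $j\notin I$, it contains
exactly one variable $Y^j$ with $\ind(Y^j)=I\cup\{j\}$. We say that the line
marks $W$ in a solution $\sigma$ if the function $x\mapsto\sigma(Y^x)$ does. An
\emph{incidence} is a pair $(C,\Lambda)$ in which the inequality $C$ contains
at least $n-5$ variables of the line $\Lambda$. Each variable is on at most
three lines, so there are $O(s/n)$ incidences.

\smallskip\noindent\emph{The tests.}
Let $Z=\lfloor d/n\rfloor-1$. For $1\le z\le Z$, fix a solution $\sigma_z$ with
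$N=n$ and $\sigma_z(X_x)=(z-1)n+x$. Consider the windows $[p,q]$, where
$p\in(n/16,n/8]$ and $q\in(3n/16,n/4]$ are multiples of 50. They form a spaced
family. A \emph{test} is a triple $(z,W,v)$, where $W=[p,q]$ is one of these
windows and $v\in(n/8,3n/16]$ is a slot. There are $\Theta(Zn^3)$ tests.

Fix a test, write $\sigma=\sigma_z$, and let $[a,b]$ be the values in the slots
of $W$. Put $S_0=\{2,\ldots,|W|+1\}$ and $S=S_0\cup\{1\}$. Set $N=n$, restrict
$X_i$ to $[a,b]$ for $i\in S_0$, and restrict $X_1$ to $[\sigma(X_v),d]$. The
variables indexed by $S_0$ use up $[a,b]$, so propagation must remove
$\sigma(X_v)$ from $X_1$.

Let $\mathcal R$ be the set of all solutions of the decomposition that obey
these restrictions and in which at least ten of the $X_i$ exceed $b$. Call a
permutation $\tau$ \emph{proper} if $\tau(S_0)=W$ and $\tau(1)>q$. For such a
permutation, $\sigma\tau\in\mathcal R$. Define
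\[
D(Y)=\{\rho(Y)\mid\rho\in\mathcal R\}\ \cup\
\{\sigma(\pi Y)\mid\pi(1)=v\text{ and $\pi$ respects }\ind(Y)\}.
\]
We call the values in the first set \emph{real}. If $1\notin\ind(Y)$, then all
values in $D(Y)$ are real, because any such $\pi$ agrees on $\ind(Y)$ with a
proper permutation.

These domains lie within the restricted ones, and $D(X_1)$ contains
$\sigma(X_v)$. So some constraint $C$ is not DC on them. Real values have
supports in every constraint. The unsupported value is therefore of the form
$\sigma(\pi Y_0)$, where $1\in\ind(Y_0)$, $\pi(1)=v$, and $\pi$ respects
$\ind(Y_0)$. Small constraints support such a value, just as in Theorem
\ref{thm:check}. So $C$ is an inequality $\sum_Yc_YY\le\beta$. Let $K=\ind(C)$.
We choose one such $C$, $Y_0$ and $\pi$ for each test, divide the tests into
four cases, and count each case.

\smallskip\noindent\emph{Case 1: $1\in K$.}
Change $\pi$ outside $\ind(Y_0)$ so that it also respects $K$. If no profile of
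$\pi C$ marked $W$, Lemma \ref{lem:crowd} would give a support within the
domains $D$. So $W$ is marked by a profile of an inequality $\pi C$ with
$v\in\ind(\pi C)$. For a given $z$, a profile determines $W$ and leaves at most
three choices for $v$. This case contains $O(Zs/n)$ tests.

\smallskip\noindent\emph{Preparation for the other cases.}
From now on $1\notin K$. Let $M_Y$ be the least value of $c_YY$ on $D(Y)$, and
let $\Delta=\beta-\sum_YM_Y$. Write $c=c_{Y_0}$ and $y=c\,\sigma(\pi Y_0)$. The
lack of a support means that
\begin{equation}\label{eq:nosupport}
\Delta<y-M_{Y_0}.
\end{equation}
Let $I=\ind(Y_0)\setminus\{1\}$ and $J=K\cup I$, so that $|J|\le5$. Let
$\Lambda=(Y^j)_{j\notin I}$ be the line with $Y^1=Y_0$. For every $j\notin J$,
the variable $Y^j$ occurs in $C$ with coefficient $c$. Thus $(C,\Lambda)$ is an
incidence.

For $j\ne1$, the values of $Y^j$ are real. The set $\mathcal R$ is invariant
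under permutations within $S_0\setminus J$, and within the complement of
$S\cup J$. Hence $M_{Y^j}$ has a common value $\alpha_1$ for
$j\in S_0\setminus J$, and a common value $\alpha_0$ for $j\notin S\cup J$. Let
$\chi$ again be the indicator of $S$. Every $\rho\in\mathcal R$ satisfies $C$
and lies within the domains $D$, so
\begin{equation}\label{eq:slack}
\sum_{j\notin J\cup\{1\}}\bigl(c\,\rho(Y^j)-\alpha_{\chi(j)}\bigr)\le\Delta,
\quad\text{and every term is non-negative.}
\end{equation}

We claim that $M_{Y_0}\ge\min(\alpha_0,\alpha_1)$. Consider first a real value
$\rho(Y_0)$. There are two indices $j,j'\notin S\cup J$ whose variables exceed
$b$ in $\rho$. Permuting $1$, $j$ and $j'$ cyclically keeps us in $\mathcal R$,
and shows that $\rho(Y_0)\in D(Y^j)$. So $c\,\rho(Y_0)\ge\alpha_0$. Consider
next a value $\sigma(\pi'Y_0)$ in the second set. Fix $h\in S_0\setminus J$,
and take a proper $\tau$ that agrees with $\pi'$ on $I$ and has $\tau(h)=v$.
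Then $\sigma(\pi'Y_0)=(\sigma\tau)(Y^h)$, so $c\,\sigma(\pi'Y_0)\ge\alpha_1$.
This proves the claim.

Let $\tau_0$ be the proper permutation just described for $\pi'=\pi$. With
$\rho=\sigma\tau_0$, the term $j=h$ of \eqref{eq:slack} is $y-\alpha_1$, so
$y-\alpha_1\le\Delta$. By \eqref{eq:nosupport}, $M_{Y_0}<\alpha_1$. The claim
then gives $\alpha_0\le M_{Y_0}<\alpha_1$. Putting $u=\alpha_1-\alpha_0>0$, we
obtain
\begin{equation}\label{eq:unit}
\Delta<(y-\alpha_1)+u .
\end{equation}

\smallskip\noindent\emph{Case 2: $y-\alpha_1>2u$.}
Take $\rho=\sigma\tau_0$ in \eqref{eq:slack}. By \eqref{eq:unit}, the terms
other than $j=h$ sum to less than $u$. By Lemma \ref{lem:mark}(b), the line
$\tau_0\Lambda$ marks $W$ in $\sigma$. Moreover, each of these other terms has
$c\,\rho(Y^j)<\alpha_1+u<y$. So on the line $\tau_0\Lambda$, the value at slot
$v$ is strictly greater than all but at most six of the other values, or
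strictly smaller than all but at most six, according to the sign of $c$. At
most 14 slots of a line have this property. For a given $z$, the incidence
$(\tau_0C,\tau_0\Lambda)$ thus determines $W$ and leaves at most 14 choices for
$v$. This case contains $O(Zs/n)$ tests.

\smallskip
In the remaining cases $y-\alpha_1\le2u$, and so $\Delta<3u$. By
\eqref{eq:slack} and Lemma \ref{lem:mark}(b), the line $\tau\Lambda$ now marks
$W$ in $\sigma$ for \emph{every} proper $\tau$.

\smallskip\noindent\emph{Case 3: $y-\alpha_1\le2u$ and $J\ne\emptyset$.}
Proper permutations send a given element of $J$ to at least $n/16$ different
slots. As $|J|\le5$, they give at least $n/80$ different sets $\tau(J)$. The
incidence $(\tau C,\tau\Lambda)$ determines $\tau(J)$, so at least $n/80$
incidences have lines that mark $W$. For a given $z$, Lemma \ref{lem:mark}(a)
allows this for only $O(s/n^2)$ windows. Each window is in at most $n$ tests
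with this $z$, so this case contains $O(Zs/n)$ tests.

\smallskip\noindent\emph{Case 4: $y-\alpha_1\le2u$ and $J=\emptyset$.}
Here $\tau Y^j=Y^{\tau(j)}$ for all $\tau$ and $j$. We show that an incidence
$(C,\Lambda)$ can arise in this case for only one $z$. Suppose that it arises
for tests $(z,W,v)$ and $(z',W',v')$ with $z\ne z'$. Their intervals $[a,b]$ and
$[a',b']$ are disjoint, and each has length at most $n/4$. Choose a solution
$\rho$ with $N=n$ that uses all the values of both intervals, and whose other
values exceed $Zn$. Let $B$ and $B'$ be the sets of indices of the variables
that lie in the two intervals.

Some permutation of $\rho$ belongs to the set $\mathcal R$ of the first test.
By \eqref{eq:slack} and $\Delta<3u$, we have $c\,\rho(Y^j)\ge\alpha_1$ for all
$j\in B$, and $c\,\rho(Y^j)<\alpha_1$ for all but at most three $j\notin B$.
(One exception is the index that plays the role of 1.) As $|B'|>3$,
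\[
\min_{j\in B'}c\,\rho(Y^j)<\min_{j\in B}c\,\rho(Y^j).
\]
Another permutation of $\rho$ belongs to the set $\mathcal R$ of the second
test, and this gives the reverse inequality. So the incidence determines $z$.
It then determines $W$, by Lemma \ref{lem:mark}(a). This case contains
$O(s/n)\cdot n=O(s)$ tests.

\smallskip
Every test is in one of the four cases, so $Zn^3=O(Zs/n+s)$. As
$Z=\Theta(d/n)$, this is false when $\varepsilon$ is small enough.
\myqed

This completes the proof of Theorem \ref{thm:main}.

\section{Other related work}

Algorithmic globality is due to Bessiere and Van Hentenryck \cite{tobe}. Its
division into time and space, and the problem studied here, come from
\cite{nvalue}. Decompositions with one sum for each interval of values were
introduced for \alldiff and the global cardinality constraint in
\cite{alldiff}, and carried over to answer set programming by Drescher and
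Walsh \cite{drescher}. The \alldiff decomposition of \cite{alldiff} already
restricts attention to intervals of length at most $n$. Our results show that
it is optimal among symmetric decompositions, up to a constant factor,
precisely when $d=O(n^2)$.

Bessiere {\it et al.} used monotone circuits to prove that DC on \alldiff has
no clausal decomposition of polynomial size \cite{circuit}. Their translation
loses a polynomial factor and assumes that domains are given in extension.
They propose variables represented by their bounds as a next step. Our
argument covers such variables and gives exact exponents, at the price of
assuming symmetry. Sharp bounds on the size of clausal encodings are known for
the at-most-one constraint, where the size is linear \cite{kucera,krapivin}.

The use of group theory to attach a few indices to each variable is not ours.
Yannakakis introduced it for symmetric linear programs \cite{yannakakis}, and
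Anderson and Dawar developed a related method for symmetric circuits
\cite{anderson}. Lower bounds for linear programs would not give our results.
The assignment polytope is symmetric, is described in size $O(nd)$, and detects
every violation of Hall's condition. The extra space that we prove necessary
is the cost of propagating the inequalities one at a time.

\section{Conclusions}

We have determined the space that a symmetric decomposition needs to enforce
bound or range consistency on \nvalue. It is
$\Theta(n\min(n,d)\min(n^2,d))$, against $O(n)$ for a propagator. Within this
class, \nvalue is indeed global with respect to space, and for $d\le n$ the
decomposition of Bessiere {\it et al.} cannot be improved by more than a
constant factor. Large domains, on the other hand, are not an obstacle in
themselves, as the cost stops growing at $d=n^2$. The cost is also very
unevenly shared. It comes from \atleast, whilst \atmost can be decomposed in
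size $O(n\min(n,d))$.

Our lower bounds do not apply to decompositions that use an ordering of the
variables, for instance through a sorting network. Nor do they apply to long
primitive constraints other than linear inequalities. They do show that any
smaller decomposition must leave the class of Definition \ref{def:sym}. No
choice of introduced variables, domains or coefficients within it will do.

\end{document}
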